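# The Dynamic Leap Exponent in Partial Sufficient Dimension Reduction with Gaussian Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic partial dimension reduction seeks a low-dimensional subspace of $p$ predictors $X$ that changes with a covariate $W$. We ask how many observations a polynomial-time method needs to recover all of this subspace. We assume that $X$ given $W$ is Gaussian, with unknown mean and unknown well-conditioned covariance, that the model is Hölder continuous in $W$, and that the link stays fixed as $p$ grows. To every such link we attach an integer $\kappa(w)$, the *dynamic leap exponent*. A polynomial-time procedure recovers the subspace and its dimension at $w$ from $p^{\max\{1,\kappa(w)/2\}}\log^3p$ observations. When $\kappa(w)\ge2$, low-degree tests and statistical query estimators cannot lower this power of $p$ in the worst case. The exponent is a global quantity. It is constant on connected sets of constant structural dimension, and it can equal one although the regression at every fixed $w$ has an arbitrarily large exponent. Two links on a circle that agree locally, up to rotation of the indices, can have arbitrarily different exponents.

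## 1 Introduction

Regressions with many predictors are often governed by a few linear combinations of them. Sufficient dimension reduction (Li, 1991; Cook, 1998) looks for these combinations without a model for the response $Y$. Its target is the central subspace of the predictor $X\in\mathbb R^p$. The best known estimators use the first two moments of $X$ given $Y$. They include sliced inverse regression (SIR; Li, 1991), sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and directional regression (DR; Li and Wang, 2007).

Partial dimension reduction keeps a covariate $W$ out of the reduction (Chiaromonte et al., 2002; Feng et al., 2013). Li, Tan, Wen and Yu (2019) allowed the reduction itself to depend on this covariate:
$$Y\perp\!\!\!\perp X\mid (B(W)^{\mathsf T}X,\,W).$$
The target is then the central subspace $\mathcal S(w)$ of the regression given $W=w$, and its dimension $d(w)$ may vary. They developed kernel-smoothed versions of SIR, SAVE and DR, with asymptotic theory for fixed $p$. Each version recovers only the directions that its moments show at $w$, and in their simulations dynamic SIR fails for symmetric links. It remains to know when all of $\mathcal S(w)$ can be found, and at what cost in $p$.

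Without $W$ this question has a precise answer. For standard Gaussian predictors, $p^{\max\{1,k_*/2\}}$ observations suffice in polynomial time, where $k_*$ is the generative exponent (Damian et al., 2024) or, for several indices, the generative leap exponent (Damian et al., 2025). These papers also prove low-degree lower bounds of order $p^{k_*/2}$. Diakonikolas et al. (2025a,b) give robust algorithms and statistical query bounds, and Latourelle-Vigeant and Misiakiewicz (2026) treat spherical predictors. All these results concern one fixed subspace of low dimension. Treating $(Y,W)$ as the response does not reduce our problem to theirs, because the spaces $\mathcal S(w)$ may together span $\mathbb R^p$.

We make three contributions, all for conditionally Gaussian predictors and a fixed link that is Hölder continuous in $W$.

First, we define an exponent $\kappa(w)$ and give a polynomial-time estimator of $\mathcal S(w)$ and $d(w)$ that needs $p^{\max\{1,\kappa(w)/2\}}\log^3p$ observations. It needs no coverage condition and no smoothness of the link in the indices. The conditional mean and the well-conditioned conditional covariance of $X$ are unknown Hölder functions of $W$.

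Second, for $\kappa(w)\ge2$ we prove worst-case low-degree and statistical query lower bounds with the same power of $p$. Without computational limits, $n/p\to\infty$ suffices for every link.

Third, we show that no local formula gives $\kappa(w)$. For every even $K\ge4$ there is a link with static exponent $K$ at every $w$ and $\kappa\equiv1$. For this link the lower bounds apply with $p^{K/2}$ to methods that use only a window around $w$, while $p\log^3p$ observations suffice for a method that uses the whole range of $W$.

The idea that an easy region can start a wave of recovery through a hard one comes from spatial coupling in coding and compressed sensing (Kudekar et al., 2011; Donoho et al., 2013). There the coupling is designed. Here it is supplied by the continuity of an unknown subspace, and our task is to determine, for each link, where the wave stops.

Section 2 defines the exponent. Section 3 presents the estimator, Section 4 the lower bounds and Section 5 two examples. Section 6 discusses limitations. Regularity conditions and proofs are collected in the Appendix.

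## 2 The Principle of the Dynamic Leap

### 2.1 The model

Let $W$ take values in a compact metric space $\mathcal W$, with distance written $|w-w'|$. We use $|\cdot|$ also for the Euclidean norm of vectors and tensors, $\|\cdot\|$ for the operator norm and $P_U$ for the orthogonal projection onto $U$. We make two structural assumptions.

**(A1)** (Gaussian predictors) Given $W=w$, $X\sim N_p(m(w),\Sigma_w)$. We put $Z=\Sigma_W^{-1/2}\{X-m(W)\}$.

**(A2)** (Dynamic indices) There are $p\times D$ matrices $\Gamma(w)$ with orthonormal columns such that $Y\perp\!\!\!\perp X\mid(T,W)$, where $T=\Gamma(W)^{\mathsf T}Z$. Given $W=w$, the pair $(T,Y)\in\mathbb R^D\times\mathbb R$ has law $\Pi_w$.

We call $\Pi=(\Pi_w)$ the *link*. The response need not depend on all of $T$, so $d(w)$ can vary between $0$ and $D$.

Conditions (C1)–(C3) of the Appendix involve constants $q>0$, $\gamma\in(0,1]$ and $L$. They say that balls of radius $h$ in $\mathcal W$ have probability at least $h^q/L$, that $\Sigma_w$ is well conditioned, and that $m,\Sigma,\Gamma,\Pi$ are $\gamma$-Hölder in $w$. The link and the law of $W$ are fixed while $p\to\infty$. Let $\mathcal P_p(\Pi,L)$ be the resulting class of laws of $(Y,X,W)$. We observe $n$ independent copies.

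Write $\mathrm E_w$ for expectation given $W=w$, and define
$$G_w(\xi,s)=e^{|\xi|^2/2}\,\mathrm E_w\,e^{\mathrm i(sY+\xi\cdot T)},\qquad \xi\in\mathbb R^D,\ s\in\mathbb R .$$
This function is entire in $\xi$, and all its derivatives below are taken in $\xi$. Let $\mathcal C_w\subset\mathbb R^D$ be spanned by the real and imaginary parts of all the gradients $\nabla G_w(\xi,s)$.

Since $T$ is Gaussian, $Y\perp\!\!\!\perp T\mid P_VT$ holds under $\Pi_w$ exactly when $G_w(\xi,s)\equiv G_w(P_V\xi,s)$, that is, when $V\supset\mathcal C_w$. Moreover,
$$e^{|a|^2/2}\,\mathrm E_w\,e^{\mathrm i(sY+a\cdot Z)}=G_w(\Gamma(w)^{\mathsf T}a,s),\qquad a\in\mathbb R^p. \tag{2.1}$$
Hence $\mathcal S(w)=\Sigma_w^{-1/2}\Gamma(w)\mathcal C_w$ and $d(w)=\dim\mathcal C_w$.

### 2.2 Stationary overlaps and traps

Suppose that a method has found a subspace $U\subset\mathbb R^p$. What it knows about the indices at $w$ is described by $Q=\Gamma(w)^{\mathsf T}P_U\Gamma(w)$. As in the analysis of message passing (Troiani et al., 2024), we call any symmetric $D\times D$ matrix with $0\preceq Q\preceq I$ an *overlap*.

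An overlap is *complete at $w$* if $Qv=v$ for all $v\in\mathcal C_w$. It is *$k$-stationary at $w$* if
$$\partial_v^jG_w(\xi,s)=0\quad\text{for all }\xi\in\operatorname{range}Q,\ v\in\operatorname{range}(I-Q),\ s\in\mathbb R,\ 1\le j\le k. \tag{2.2}$$
A complete overlap is stationary of every order. The next proposition explains (2.2) in terms of inverse regression.

**Proposition 1.** *Let $(T,Y)\sim\Pi_w$ and let $T'\sim N_D(0,I)$ be independent of this pair. Put*
$$T_1=Q^{1/2}T+(I-Q)^{1/2}T',\qquad T_2=(I-Q)^{1/2}T-Q^{1/2}T'.$$
*Then $Q$ is $k$-stationary at $w$ if and only if, almost surely, the conditional moments of $T_2$ given $(Y,T_1)$ agree with those of $N_D(0,I)$ up to order $k$.*

Here $T_1$ and $T_2$ are independent standard normal vectors, and $T=Q^{1/2}T_1+(I-Q)^{1/2}T_2$. They are the known and unknown parts of the indices. Stationarity of order one says that partial SIR, with the known part held fixed, finds nothing new. Stationarity of order two says the same of all methods based on two inverse moments.

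The *static exponent* $k_*(w)$ is the least $k\ge1$ such that every $k$-stationary overlap at $w$ is complete. In the dynamic model, a subspace $U$ determines an overlap at every $w$, and these overlaps vary continuously. A search stops only if they are all stationary at once.

**Definition.** A *trap of order $k$* is a field of overlaps $w\mapsto Q(w)$ on all of $\mathcal W$ such that $Q^{1/2}$ and $(I-Q)^{1/2}$ are $\gamma$-Hölder and $Q(w)$ is $k$-stationary at each $w$. It *hides* $w_0$ if $Q(w_0)$ is not complete at $w_0$. The *dynamic leap exponent* is
$$\kappa(w_0)=\min\{k\ge1:\ \text{no trap of order }k\text{ hides }w_0\}.$$

**Proposition 2.** *Assume (C3).*

*(i) $\kappa(w)\le k_*(w)<\infty$. The value of $k_*(w)$ is unchanged if only projections are allowed as overlaps.*

*(ii) $\kappa$ is constant on every connected subset of $\mathcal W$ on which $d$ is constant.*

When $\mathcal C_w=\mathbb R^D$, part (i) identifies $k_*(w)$ with the largest generative leap relative to a proper subspace, in the sense of Damian et al. (2025). If $\mathcal W$ is a single point, then $\kappa=k_*$.

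## 3 Estimation of $\mathcal S(w)$ and Determination of $d(w)$

The procedure first searches the whole of $\mathcal W$ for a pilot subspace. It then performs one local inverse regression. Its inputs are $\gamma$, $q$, an order $k\ge2$ and a large integer $r$. Set
$$\rho=(p/n)^{\gamma/(2\gamma+q)},\qquad N_1=\lceil p^{k/2}\log^2p\rceil,\qquad N_2=\lceil p/\rho^2\rceil .$$

Let $\mathcal W_r$ be a finite $1/r$-net of $\mathcal W$ and put $J=r^4\,\#\mathcal W_r$. For a subspace $U$, let $\mathcal A_r(U)$ be a $1/r$-net of $\{a\in U:|a|\le1\}\times[-r,r]$ whose size depends only on $r$ and $\dim U$.

Split the sample into equal batches numbered $0,\dots,J+1$. Given $w$ and $N$, let $\widehat m$ and $\widehat\Sigma$ be the sample mean and covariance of $X$ over the $N$ observations in batch $0$ whose $W_i$ are nearest to $w$. Ties are broken by index. Put $\widehat Z=\widehat\Sigma^{-1/2}(X-\widehat m)$. The symbol $\operatorname{av}_{w,N}$ denotes an average over the $N$ nearest observations in the batch currently in use.

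### 3.1 The global search

We use the sum-of-squares relaxation of maximization over a sphere. A *pseudo-expectation* on a subspace $E$ is a linear functional $\widetilde{\mathrm E}$ on real polynomials of degree at most $4k$ in $u\in E$ such that
$$\widetilde{\mathrm E}1=1,\qquad\widetilde{\mathrm E}f^2\ge0,\qquad\widetilde{\mathrm E}\{(|u|^2-1)f\}=0$$
whenever the degrees permit. Evaluation at a unit vector is an example. Maximizing $\widetilde{\mathrm E}F$ for a given $F$ is a semidefinite program of size $p^{O(k)}$.

Start from $U_0=\{0\}$. In round $t=1,\dots,J$, use batch $t$ and write $U=U_{t-1}$.

1. For each $w\in\mathcal W_r$, $(a,s)\in\mathcal A_r(U)$, $1\le j\le k$ and $\zeta\in\{\pm1,\pm\mathrm i\}$, form
$$\widehat F(u)=\operatorname{av}_{w,N_1}\Big[\operatorname{Re}\{\zeta e^{\mathrm i(sY+a\cdot\widehat Z)}\}\,\mathrm{He}_j(u\cdot\widehat Z)\Big],\qquad u\in U^\perp, \tag{3.1}$$
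where $\mathrm{He}_j$ is the monic Hermite polynomial for the standard normal law.
2. Maximize $\widetilde{\mathrm E}\widehat F$, to accuracy $1/p$, over these polynomials and all pseudo-expectations on $U^\perp$.
3. For the maximizer, let $\Xi=\widetilde{\mathrm E}(uu^{\mathsf T})$. Obtain $U_t$ by adding to $U$ the eigenvectors of $\Xi$ with eigenvalue at least $r^{-3}$.

Since $\operatorname{tr}\Xi=1$, we have $\dim U_J\le Jr^3$.

The scheme of enlarging a subspace until conditional moments show nothing new follows Diakonikolas et al. (2025a,b). Here a single subspace serves all values of $w$, so a direction found at one value becomes available at its neighbours. We use the relaxation because it tolerates errors in $\widehat\Sigma$ that are small only in operator norm.

### 3.2 The local inverse regression

At a target value $w$, use batch $J+1$ to compute
$$\widehat b(a,s)=\operatorname{av}_{w,N_2}\big[e^{\mathrm i(sY+a\cdot\widehat Z)}(\widehat Z-\mathrm ia)\big],\qquad (a,s)\in\mathcal A_r(U_J).$$
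These are local versions of the Fourier vectors of Zhu and Zeng (2006), with frequencies restricted to the pilot subspace.

Let $\widehat B$ have the real and imaginary parts of these vectors as columns. The kernel matrix is $\widehat M(w)=\widehat B\widehat B^{\mathsf T}$. Let $\widehat d(w)$ be the number of its eigenvalues above $\rho$. Let $\widehat{\mathcal S}(w)$ be $\widehat\Sigma^{-1/2}$ times the span of the corresponding eigenvectors.

**Theorem 1.** *Assume (A1), (A2) and (C1)–(C3). Fix $w_0\in\mathcal W$ and $k\ge\max\{2,\kappa(w_0)\}$. There is an $r_0$, not depending on $p$ or $n$, with the following property. For every fixed $r\ge r_0$, the procedure runs in time polynomial in $n$ and $p$. If $p\to\infty$ and $n\ge p^{k/2}\log^3p$, then, uniformly over $\mathcal P_p(\Pi,L)$,*
$$\operatorname{pr}\{\widehat d(w_0)=d(w_0)\}\to1,\qquad \|P_{\widehat{\mathcal S}(w_0)}-P_{\mathcal S(w_0)}\|=O_P\{(p/n)^{\gamma/(2\gamma+q)}\}.$$

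The link enters only through the requirement that $k$ and $r$ be large enough. The theorem includes points $w_0$ at which the structural dimension drops.

**Remark 1.** The proof also shows that $\operatorname{pr}\{\widehat d(w_0)\le d(w_0)\}\to1$ even if $k<\kappa(w_0)$ or $r<r_0$.

## 4 Lower Bounds

### 4.1 Computational limits

We consider two standard classes of procedures.

A *statistic of order $\ell$* is a sum of functions that each depend on at most $\ell$ observations and are square integrable under the null law. This includes square integrable polynomials of degree $\ell$ and $U$-statistics of order $\ell$. See Kunisky et al. (2019) and Brennan et al. (2021) for this low-degree framework.

A *statistical query algorithm with sample size $n$* (Feldman et al., 2017) adaptively submits functions $f(Y,X,W)$ with values in $[0,1]$. If $f$ has mean $\mu$, any answer within $\max[1/n,\{\mu(1-\mu)/n\}^{1/2}]$ of $\mu$ is valid.

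**Theorem 2.** *Assume (C1) and (C3), let $\kappa=\kappa(w_0)\ge2$, and let $L$ be sufficiently large. There is a constant $c>0$ and, for all large $p$, there are*

- *laws $\mathbb P_O\in\mathcal P_p(\Pi,L)$, indexed by a random matrix $O$, and*
- *a law $\mathbb P_0\in\mathcal P_p(\Pi^\circ,L)$, whose link $\Pi^\circ$ has structural dimension less than $d(w_0)$ at $w_0$,*

*under all of which $X\sim N_p(0,I)$ is independent of $W$, such that the following hold as $p\to\infty$.*

*(i) If $\ell\le cp$ and $n\ell^{\kappa/2-1}=o(p^{\kappa/2})$, then, uniformly over statistics $f$ of order $\ell$,*
$$|\mathrm E_O\mathrm E_{\mathbb P_O}f-\mathrm E_{\mathbb P_0}f|\le o(1)\,(\operatorname{var}_{\mathbb P_0}f)^{1/2}.$$

*(ii) Suppose that $n=o(p^{\kappa/2})$. For every statistical query algorithm making at most $\exp(cp\,n^{-2/\kappa})$ queries, there are answers valid for $\mathbb P_O$ under which its output satisfies $\|P_{\widehat{\mathcal S}}-P_{\mathcal S(w_0)}\|\ge c$ with probability tending to one.*

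Thus, when $n\le p^{\kappa/2-\delta}$ for some $\delta>0$, no statistic of polylogarithmic order separates the two values of the dimension, and polynomially many queries cannot find the subspace. By Theorem 1 and Remark 1, our procedure solves both problems when $n\ge p^{\kappa/2}\log^3p$.

The proof turns a trap into a family of regressions. The resulting testing problem is a relativized non-Gaussian component problem in the sense of Diakonikolas et al. (2025b). We analyze it directly by the Hermite method of that paper and of Damian et al. (2025).

### 4.2 Statistical limits

The next result shows that powers of $p$ above one are a computational cost. It also shows that the error in Theorem 1 is minimax for regular links.

**Theorem 3.** *Assume (A1), (A2) and (C1)–(C3). Let $d(w_0)\ge1$ and $p\to\infty$, and measure error as in Theorem 1.*

*(i) If $n\le p/2$, every estimator has error at least $1/2$, with probability tending to one, under some law in $\mathcal P_p(\Pi,L)$.*

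*(ii) If $n/p\to\infty$, some estimator, not necessarily computable in polynomial time, is uniformly consistent.*

*(iii) Suppose also that $\operatorname{pr}(|W-w_0|\le h)\le Lh^q$ for all $h>0$. Suppose that, under each $\Pi_w$, the laws of $Y$ given $T=t$ and given $T=t'$ have Kullback–Leibler divergence at most $L|t-t'|^2$. Then there is $c>0$ such that, for large $p$ and $n\ge p$, every estimator has error at least $c\rho$ with probability at least $1/2$ under some law in $\mathcal P_p(\Pi,L)$.*

## 5 Examples

### 5.1 One index

**Proposition 3.** *Assume (C3) with $D=1$. If $\mathcal W$ is connected and $\{w:d(w)=1\}$ is dense, then at every point of this set*
$$\kappa(w)=\min\{k_*(w'):d(w')=1\}.$$

Under these conditions, if SIR detects the index at a single value of $W$, then $p\log^3p$ observations suffice at every value. The link may be arbitrarily hard elsewhere. Isolated points with no signal do not interrupt the recovery.

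### 5.2 Two indices on a circle

Let $W$ be uniform on $\mathbb R/\mathbb Z$, and fix an even $K\ge4$. Write
$$\sigma(x)=(\cosh x-1)^{K/2}=\sum_{l=0}^{K/2}\beta_l\cosh(lx),\qquad \psi(t)=\sum_{l=0}^{K/2}\beta_le^{l^2/2}\cos(lt).$$
Let $\alpha\not\equiv0$ be smooth and supported in $[1/3,2/3]$. For small $c>0$ put
$$\lambda_w(t)=\tfrac12+c\{\psi(t_1)+\psi(t_2)+\alpha(w)\sin t_1\}.$$
Let $\Omega_w$ be the rotation of $\mathbb R^2$ through the angle $\pi w/2$. For a binary response and $0\le w\le1$, consider two links.

Model I: $\operatorname{pr}(Y=1\mid T=t,W=w)=\lambda_w(t)$.

Model II: $\operatorname{pr}(Y=1\mid T=t,W=w)=\lambda_w(\Omega_wt)$.

Both are smooth on the circle and satisfy (C3), because $\lambda_w$ is invariant under quarter turns wherever $\alpha(w)=0$.

**Proposition 4.** *Both models have $d\equiv2$ and $k_*\equiv K$. On every arc of length at most $1/2$ they differ only by a smooth rotation of $T$. Nevertheless $\kappa\equiv K$ in Model I, and $\kappa\equiv1$ in Model II.*

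In both models, SIR finds one index where $\alpha\ne0$, and this index can be followed around the circle. In Model I it returns as itself. In Model II it returns as the other index.

The restriction of Model II to a closed arc of length at most $1/2$ has exponent $K$. Its trap of order $K-1$ is a smooth field of rank-one projections. This extends to a smooth field of projections on the circle, so the laws $\mathbb P_O$ built from it extend to instances of Model II. Theorem 2 therefore applies with exponent $K$ to procedures that use only observations from such an arc.

## 6 Discussions

For conditionally Gaussian predictors, the power of $p$ in Theorems 1 and 2 is decided by whether a trap exists. If a trap hides $w_0$, it produces a family of hard regressions. If none does, a search over all values of $W$ cannot stop before it has found $\mathcal S(w_0)$.

Theorem 2 concerns two classes of procedures and is not a lower bound for all polynomial-time algorithms. Lattice methods can beat such bounds for some nearly noiseless links (Song et al., 2021). The constant $r_0$ comes from a compactness argument, and the nets may be very large, so Theorem 1 does not supply a practical algorithm. In the static model with known covariance, Damian et al. (2025) avoid our logarithmic factor. Non-Gaussian predictors, smoothness $\gamma>1$ and sparse indices are left for future work.

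## 7 Appendix

### 7.1 Regularity conditions

Let $L\ge1$, $q>0$ and $0<\gamma\le1$.

**(C1)** (The covariate) $\operatorname{pr}(|W-w|\le h)\ge h^q/L$ for all $w\in\mathcal W$ and $0<h\le1$.

**(C2)** (The predictors and indices) The eigenvalues of $\Sigma_w$ lie in $[1/L,L]$. Each of $|m(w)-m(w')|$, $\|\Sigma_w-\Sigma_{w'}\|$ and $\|\Gamma(w)-\Gamma(w')\|$ is at most $L|w-w'|^\gamma$.

**(C3)** (The link) $|\int f\,d(\Pi_w-\Pi_{w'})|\le L|w-w'|^\gamma$ for every continuously differentiable $f(t,y)$ with $|f|+|\nabla_{t,y} f|\le1+|t|$.

Condition (C3) asks for no smoothness in $t$. For instance, it holds for $Y=g(T,W,\epsilon)$ with independent noise if
$$\mathrm E\big[(1+|T|)\min\{1,|g(T,w,\epsilon)-g(T,w',\epsilon)|\}\big]\le L|w-w'|^\gamma/2 .$$

We record three consequences.

**(F1)** Each $\nabla^jG_w(\xi,s)$ is jointly continuous in $(w,\xi,s)$. For $|\xi|\le1$ and $j\le k$, its norm is at most a constant $C_0$ depending only on $k$ and $D$. Indeed, $\Pi_w$ is weakly continuous and its $T$-marginal is always standard normal.

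**(F2)** For $|\xi|\le1$ and $|s|\le r$, the gradient $\nabla G_w(\xi,s)$ is uniformly Lipschitz in $\xi$ and uniformly $\gamma$-Hölder in $w$. For the latter, apply (C3) to $(\mathrm it+\xi)e^{\mathrm i(sy+\xi\cdot t)}$.

**(F3)** For each $w$ there are finitely many points $(\xi_l,s_l)$, with $\xi_l\in\mathcal C_w$ and $|\xi_l|\le1/2$, such that the real and imaginary parts of the $\nabla G_w(\xi_l,s_l)$ span $\mathcal C_w$. Indeed, $G_w$ is analytic in $\xi$ and depends on it only through $P_{\mathcal C_w}\xi$. So a directional derivative that vanishes on this ball for all $s$ vanishes identically.

### 7.2 The proofs of the main results

Constants $c,C$ may depend on everything except $p$, $n$ and the choice of law in $\mathcal P_p(\Pi,L)$. Define the Hermite tensors $H_j$ by
$$e^{v\cdot z-|v|^2/2}=\sum_{j\ge0}\langle v^{\otimes j},H_j(z)\rangle/j!.$$
For $z\sim N_p(0,I)$ and every tensor $v$, orthogonality and hypercontractivity give the first two bounds in
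$$\mathrm E\langle v,H_j(z)\rangle^2\le j!|v|^2,\qquad \mathrm E\langle v,H_j(z)\rangle^4\le C|v|^4,\qquad |H_j(z)|^2\le C(p+|z|^2)^j. \tag{7.1}$$
The third follows from $H_j(z)=\mathrm E_g(z+\mathrm ig)^{\otimes j}$ with $g$ standard normal.

**Proof of Proposition 1.** Write $R=Q^{1/2}$ and $R'=(I-Q)^{1/2}$. These matrices commute, so
$$e^{(|a|^2+|v|^2)/2}\,\mathrm Ee^{\mathrm i(sY+a\cdot T_1+v\cdot T_2)}=G_w(Ra+R'v,s).$$
Differentiating $j$ times in $v$ at zero gives
$$\mathrm i^je^{|a|^2/2}\,\mathrm E\{e^{\mathrm i(sY+a\cdot T_1)}H_j(T_2)\}=(R')^{\otimes j}\nabla^jG_w(Ra,s).$$
By polarization, (2.2) says that the right side vanishes for all $a,s$ and $1\le j\le k$. By uniqueness of Fourier transforms, this is equivalent to $\mathrm E\{H_j(T_2)\mid Y,T_1\}=0$ for $1\le j\le k$. $\square$

**Proof of Proposition 2.** (i) The inequality $\kappa\le k_*$ follows from the definitions.

Let $Q$ be $k$-stationary. The projection $P$ onto its range is also $k$-stationary, because $\ker Q\subset\operatorname{range}(I-Q)$. If $P$ is complete, then $\operatorname{range}Q\supset\mathcal C_w$. In that case (F3) and (2.2) with $j=1$ give $\operatorname{range}(I-Q)\perp\mathcal C_w$, so $Q$ is complete. Hence projections suffice.

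A projection $P$ is $k$-stationary exactly when all Taylor coefficients in $a$ of $(I-P)^{\otimes j}\nabla^jG_w(Pa,s)$ vanish, for all $s$ and $1\le j\le k$. These are polynomial equations in $P$. By the Hilbert basis theorem, the decreasing sets of $k$-stationary projections stabilize. A projection in all of them satisfies $G_w(\xi,s)\equiv G_w(P\xi,s)$ by analyticity, and is therefore complete. Thus $k_*(w)<\infty$.

(ii) Let $d$ be constant on a connected set $E$, and let $Q$ be a trap. By (F1) and (F3), $w\mapsto P_{\mathcal C_w}$ is continuous on $E$. So the set of $w\in E$ at which $Q(w)$ is complete is closed in $E$.

Let $w_0$ belong to this set, and take the points $(\xi_l,s_l)$ of (F3) at $w_0$. As $w\to w_0$,
$$\nabla G_w(Q(w)\xi_l,s_l)\to\nabla G_{w_0}(\xi_l,s_l).$$
For nearby $w\in E$, the real and imaginary parts of the vectors on the left have rank at least $d(w_0)=d(w)$. They therefore span $\mathcal C_w$. By stationarity $I-Q(w)$ annihilates them, so the set is also open in $E$. Hence a trap hides either all points of $E$ or none. $\square$

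**Proof of Proposition 3.** If $d(w)=1$, no $Q\in(0,1)$ is $1$-stationary at $w$, since (2.2) would give $\nabla G_w\equiv0$. A trap thus takes values in $\{0,1\}$ on a dense set, hence everywhere, and so it is constant. The field $Q\equiv1$ hides nothing. The field $Q\equiv0$ hides every point with $d=1$. It is a trap of order $k$ exactly when $k<k_*(w')$ at all such points $w'$. $\square$

**Proof of Proposition 4.** In Model I, Gaussian integration gives $G_w(\xi,s)=1+(e^{\mathrm is}-1)g_w(\xi)$, where
$$g_w(\xi)=\tfrac12+c\{\sigma(\xi_1)+\sigma(\xi_2)+\mathrm ie^{-1/2}\alpha(w)\sinh\xi_1\}.$$
The function $\sigma$ has a zero of order exactly $K$ at the origin. For $v\ne0$,
$$\operatorname{Re}\partial_v^Kg_w(0)=c\,\sigma^{(K)}(0)(v_1^K+v_2^K)\ne0.$$
So $d(w)=2$ and $k_*(w)\le K$. Let $P_\theta$ be the projection onto $(\cos\theta,\sin\theta)$. The constant field $P_0$ is a trap of order $K-1$. Thus $\kappa\equiv k_*\equiv K$ in Model I.

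Every arc of length at most $1/2$ lifts to an interval in $[-1/4,5/4]$. There the formula $\lambda_w(\Omega_wt)$ for Model II remains valid, by invariance under quarter turns. This proves the local equivalence. An overlap $Q$ is stationary of a given order in Model II exactly when $\Omega_wQ\Omega_w^{\mathsf T}$ is so in Model I. In particular $d$ and $k_*$ agree in the two models.

We next list the possible $1$-stationary overlaps in Model I.

- If $Q$ is invertible, then $Q=I$, because $d(w)=2$.
- If $Q=0$, then $\nabla g_w(0)=0$, so $\alpha(w)=0$.
- Suppose that the range of $Q$ is the line at angle $\theta$. Since $g_w$ is not constant on this line, $Q=P_\theta$. The normal derivative of $g_w$ must vanish along the line. The leading Taylor coefficients of its real and imaginary parts give
$$\sin\theta\cos\theta\,(\sin^{K-2}\theta-\cos^{K-2}\theta)=0,\qquad\alpha(w)\sin\theta=0.$$

All stationary overlaps therefore lie in the finite set $\{0,I,P_0,P_{\pi/4},P_{\pi/2},P_{3\pi/4}\}$. Where $\alpha\ne0$, they lie in $\{I,P_0\}$.

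For a trap $Q$ in Model II, the continuous path $\Omega_wQ(w)\Omega_w^{\mathsf T}$, $0\le w\le1$, is thus constantly $I$ or constantly $P_0$. The second case gives $Q(0)=P_0$ and $Q(1)=P_{\pi/2}$, which is impossible on the circle. So $Q\equiv I$ and $\kappa\equiv1$. $\square$

Theorem 1 rests on four lemmas. The first controls the standardization.

**Lemma 1.** *Let $p/N\to0$ and $N/n\to0$, and put $\eta=(N/n)^{\gamma/q}+(p/N)^{1/2}$. Fix $w$ and a batch other than batch $0$. With probability tending to one, all observations in $\operatorname{av}_{w,N}$ satisfy*
$$|W_i-w|^\gamma\le C\eta,\qquad\widehat Z_i=\mu_i+A_iZ_i,\qquad|\mu_i|+\|A_i-I\|\le C\eta,$$
*where $\mu_i$ and $A_i$ depend only on batch $0$ and $W_i$.*

**Proof.** By (C1), a ball of radius $C(N/n)^{1/q}$ about $w$ contains at least $2N$ points of each batch on average. By Chernoff's bound it contains at least $N$ with probability at least $1-e^{-N/4}$.

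Given the covariates, the selected $X_i$ in batch $0$ are independent Gaussian vectors. Their means and covariances are within $C\eta$ of $m(w)$ and $\Sigma_w$. Bernstein's inequality on a net of the sphere (Vershynin, 2018, Chapter 4) gives
$$|\widehat m-m(w)|+\|\widehat\Sigma-\Sigma_w\|\le C\eta$$
with probability tending to one. Take $\mu_i=\widehat\Sigma^{-1/2}\{m(W_i)-\widehat m\}$ and $A_i=\widehat\Sigma^{-1/2}\Sigma_{W_i}^{1/2}$. The bounds follow because the square root and the inverse are Lipschitz in operator norm on matrices with eigenvalues bounded away from zero. $\square$

For a polynomial $f$ on $\mathbb R^p$, let $\|f\|_*=\sup|\widetilde{\mathrm E}f|$, the supremum being over pseudo-expectations on $\mathbb R^p$. By restriction of polynomials, these include the pseudo-expectations on subspaces.

Say that a matrix $M$ *represents* $f$ if $f(u)=(u^{\otimes b})^{\mathsf T}Mu^{\otimes b'}$ with $b,b'\le2k$. Pseudo-expectations obey the Cauchy–Schwarz inequality, and $\|M\|^2|u^{\otimes b'}|^2-|Mu^{\otimes b'}|^2$ is a sum of squares. Hence
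$$\|f\|_*\le\|M\|. \tag{7.2}$$
Kronecker products represent products of polynomials.

We use two matrix inequalities from Tropp (2016), for matrices whose dimensions are at most a fixed power of $p$. Let $\varepsilon_i$ be independent random signs and put $\mathsf v(M)=\max\{\|\sum M_iM_i^{\mathsf T}\|,\|\sum M_i^{\mathsf T}M_i\|\}$. For fixed $M_i$ and independent positive semidefinite $V_i$,
$$\mathrm E\Big\|\sum\varepsilon_iM_i\Big\|^2\le C\,\mathsf v(M)\log p, \tag{7.3}$$
$$\mathrm E\Big\|\sum V_i\Big\|\le C\Big\|\sum\mathrm EV_i\Big\|+C\log p\;\mathrm E\max_i\|V_i\|. \tag{7.4}$$

The next lemma adapts arguments of Barak et al. (2012) for even degree and of Hopkins et al. (2015) for odd degree. It allows each observation its own mean and covariance.

**Lemma 2.** *Let $N=N_1$. Let $(z_i,\phi_i)$, $i\le N$, be independent pairs with $z_i\sim N_p(0,I)$ and $|\phi_i|\le1$. Let $x_i=\mu_i+A_iz_i$, where $\mu_i,A_i$ are deterministic, $|\mu_i|\le1$ and $\|A_i\|\le2$. Then for $0\le j\le k$, uniformly over these choices,*
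$$\mathrm E\Big\|\sum_i\big[\phi_i(u\cdot x_i)^j-\mathrm E\{\phi_i(u\cdot x_i)^j\}\big]\Big\|_*=o(N).$$

**Proof.** By symmetrization and the contraction principle, it suffices to show that $\mathrm E\|\sum\varepsilon_i(u\cdot x_i)^j\|_*=o(N)$. For $j\le1$ this expectation is at most $C(Np)^{1/2}=o(N)$.

*Even degree.* For $x=\mu+Az$ we have
$$e^{t\,u\cdot x}=e^{t\,u\cdot\mu}\,e^{t^2u^{\mathsf T}AA^{\mathsf T}u/2}\sum_b\frac{t^b}{b!}\langle u^{\otimes b},A^{\otimes b}H_b(z)\rangle. \tag{7.5}$$
Let $1\le\nu\le k$. Take the coefficient of $t^\nu$ and square it. This writes $(u\cdot x_i)^{2\nu}$ as a fixed finite linear combination of polynomials represented by
$$M_i=\mu_i^{\otimes e}\otimes(A_iA_i^{\mathsf T})^{\otimes l}\otimes\big[\{A_i^{\otimes b}H_b(z_i)\}\{A_i^{\otimes b'}H_{b'}(z_i)\}^{\mathsf T}\big],$$
where $e+2l+b+b'=2\nu$ and $b,b'\le\nu$. By (7.1) and Cauchy–Schwarz,
$$\|\mathrm EM_i\|\le C,\qquad\|\mathrm EM_iM_i^{\mathsf T}\|+\|\mathrm EM_i^{\mathsf T}M_i\|\le Cp^\nu,\qquad\|M_i\|\le C(p+|z_i|^2)^\nu.$$
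Since $\log N=O(\log p)$, we have $\mathrm E\max_i\|M_i\|^2\le Cp^{2\nu}$. Now (7.4) gives
$$\mathrm E\,\mathsf v(M)\le C(Np^\nu+p^{2\nu}\log p), \tag{7.6}$$
and (7.2) and (7.3) give
$$\mathrm E\Big\|\sum\varepsilon_i(u\cdot x_i)^{2\nu}\Big\|_*\le C\{(Np^\nu\log p)^{1/2}+p^\nu\log p\}. \tag{7.7}$$
This is $o(N)$ when $j=2\nu\le k$.

*Odd degree.* Let $j=2\nu+1$ with $\nu\ge1$. Write the sum as $u\cdot\sum\varepsilon_ix_i(u\cdot x_i)^{2\nu}$. By Cauchy–Schwarz, its squared seminorm is at most $I_1+I_2$, where
$$I_1=\max_i|x_i|^2\,\Big\|\sum_i(u\cdot x_i)^{4\nu}\Big\|_*,\qquad I_2=\Big\|\sum_{i\ne l}\varepsilon_i\varepsilon_l(x_i\cdot x_l)(u\cdot x_i)^{2\nu}(u\cdot x_l)^{2\nu}\Big\|_* .$$
Apply (7.7) with $2\nu$ in place of $\nu$. Together with symmetrization and $\|\mathrm EM_i\|\le C$, it gives $\mathrm E\|\sum(u\cdot x_i)^{4\nu}\|_*\le C(N+p^{2\nu}\log p)$. Hence
$$\mathrm EI_1^{1/2}\le C\{p(N+p^{2\nu}\log p)\}^{1/2}=o(N).$$

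For $I_2$ it suffices to bound $\|\sum_{i\ne l}\varepsilon_i\varepsilon_l(x_i\cdot x_l)M_i\otimes M_l'\|$, where $M$ and $M'$ are any two of the families above. Condition on the $x_i$. Decoupling replaces $\varepsilon_l$ by an independent copy $\varepsilon'_l$, at the cost of a factor $4$ in the expected norm. The decoupled sum is
$$\sum_l\varepsilon_l'S_l\otimes M_l',\qquad S_l=\sum_{i\ne l}\varepsilon_i(x_i\cdot x_l)M_i.$$
By (7.3), its expected norm over $\varepsilon'$ is at most $C\{\mathsf v(M')\log p\}^{1/2}\max_l\|S_l\|$. Put $\omega=\max_{i\ne l}|x_i\cdot x_l|$. Applying (7.3) to the block-diagonal matrix with blocks $S_l$ gives
$$\mathrm E_\varepsilon\max_l\|S_l\|\le C\omega\{\mathsf v(M)\log p\}^{1/2}.$$

By Gaussian tail bounds, $\omega\le C(p\log p)^{1/2}$ outside an event whose probability is below any prescribed power of $1/p$. That event contributes negligibly, since all the variables have moments bounded by powers of $p$. Using (7.6), we obtain
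$$\mathrm EI_2\le CNp^{\nu+1/2}\log^{3/2}p=o(N^2).\qquad\square$$

The population counterpart of (3.1) is
$$F(u)=e^{-|a|^2/2}\operatorname{Re}\Big[\zeta\,\mathrm i^{-j}\big\langle\nabla^jG_w(\Gamma(w)^{\mathsf T}a,s),\,\{\Gamma(w)^{\mathsf T}u\}^{\otimes j}\big\rangle\Big]. \tag{7.8}$$

**Lemma 3.** *Let $n\ge p^{k/2}\log^3p$. The supremum of $|\widetilde{\mathrm E}(\widehat F-F)|$ over all rounds, all polynomials of the round and all pseudo-expectations on the current $U^\perp$ tends to zero in probability.*

**Proof.** The number of rounds and polynomials is bounded, so we treat one. Condition on the earlier batches and on the covariates of the current batch. Work on the event of Lemma 1, where $\eta\to0$. By Lemma 2, $\|\widehat F-\mathrm E\widehat F\|_*\to0$ in probability.

It remains to find the mean of one summand. Write $x=\mu+Az$ for $\widehat Z_i$, and $\phi$ for its bounded factor in (3.1). Multiply (7.5) by $e^{-t^2/2}$. Modulo $|u|^2-1$, this expresses $\mathrm{He}_j(u\cdot x)$ as $\langle u^{\otimes j},A^{\otimes j}H_j(z)\rangle$ plus a fixed linear combination of terms
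$$(u\cdot\mu)^e\{u^{\mathsf T}(AA^{\mathsf T}-I)u\}^l\langle u^{\otimes b},A^{\otimes b}H_b(z)\rangle,\qquad e+l\ge1.$$
By (7.1) and duality, $|\mathrm E\{\chi H_b(z)\}|\le C(\mathrm E\chi^2)^{1/2}$ for every random variable $\chi$. By (7.2), each of the extra terms therefore contributes $O(\eta)$ in $\|\cdot\|_*$ to the mean.

For the same reason, replacing $A^{\otimes j}$ by the identity costs $O(\eta)$. So does replacing $x$ by $z$ inside $\phi$, because $\mathrm E\{a\cdot(x-z)\}^2\le C\eta^2$. We are left with
$$\operatorname{Re}\big[\zeta\,\mathrm E_{W_i}\{e^{\mathrm i(sY+a\cdot Z)}\langle u^{\otimes j},H_j(Z)\rangle\}\big].$$
For $u\in U^\perp$ we have $u\perp a$. Evaluate (2.1) at $a+tu$ and differentiate $j$ times at $t=0$. This shows that the last display equals (7.8) with $W_i$ in place of $w$. Finally $\max_i|W_i-w|\to0$, so (F1), (C2) and (7.2) finish the proof. $\square$

The last lemma connects the search with the definition of $\kappa$.

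**Lemma 4.** *Let $k\ge\kappa(w_0)$. For all sufficiently large $r$, the following holds for every $p$, every $\Gamma$ satisfying (C2) and every subspace $U$. If all polynomials (7.8) associated with $U$ are at most $2/r$ on the unit sphere of $U^\perp$, then*
$$\|(I-P_U)\Gamma(w_0)P_{\mathcal C_{w_0}}\|\le1/2. \tag{7.9}$$

**Proof.** Suppose that there are counterexamples $(\Gamma_r,U_r)$, in any dimensions, along a sequence $r\to\infty$. Put
$$Q_r=\Gamma_r^{\mathsf T}P_{U_r}\Gamma_r,\qquad R_r=Q_r^{1/2},\qquad R_r'=(I-Q_r)^{1/2}.$$
These are $D\times D$ matrix functions on $\mathcal W$. The inequality of Araki and Yamagami (1981) states that
$$\|(A^{\mathsf T}A)^{1/2}-(B^{\mathsf T}B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F,$$
where $\|\cdot\|_F$ is the Frobenius norm. Apply it to $P_{U_r}\Gamma_r$ and to $(I-P_{U_r})\Gamma_r$. It shows that $R_r$ and $R_r'$ are $\gamma$-Hölder with constant $(2D)^{1/2}L$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly to positive semidefinite Hölder fields $R,R'$ with $R^2+R'^2=I$.

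By polar decomposition, $\Gamma_r(w)^{\mathsf T}$ maps the unit balls of $U_r$ and $U_r^\perp$ onto the images of the unit ball of $\mathbb R^D$ under $R_r(w)$ and $R'_r(w)$, respectively. The four choices of $\zeta$ bound the modulus of the inner product in (7.8) by an absolute constant times $1/r$. By homogeneity this bound holds on the whole unit ball of $U_r^\perp$.

Fix $w$, $s$ and $a,v\in\mathbb R^D$ with $|a|,|v|\le1$. Approximate $w$ by points $w_r\in\mathcal W_r$. Then approximate $(R_r(w_r)a,s)$ by $(\Gamma_r(w_r)^{\mathsf T}a_r,s_r)$ with $(a_r,s_r)\in\mathcal A_r(U_r)$. Passing to the limit by (F1) gives
$$\big\langle\nabla^jG_w(R(w)a,s),\{R'(w)v\}^{\otimes j}\big\rangle=0,\qquad1\le j\le k.$$
By analyticity and homogeneity, this holds for all $a$ and $v$. So $R^2$ is a trap of order $k$, and hence of order $\kappa(w_0)$. The failure of (7.9) gives $\|R'(w_0)P_{\mathcal C_{w_0}}\|\ge1/2$. The trap therefore hides $w_0$, a contradiction. $\square$

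**Proof of Theorem 1.** For fixed $k$ and $r$, the procedure solves a bounded number of semidefinite programs and eigenvalue problems of polynomial size. This gives the running time.

*The search succeeds.* Take $p\ge3r$ and work on the event that the supremum in Lemma 3 is at most $1/(3r)$. Consider the potential
$$\Phi(U)=\sum_{w\in\mathcal W_r}\|P_U\Gamma(w)\|_F^2\le D\,\#\mathcal W_r .$$
Each of its terms is nondecreasing along the search.

Suppose that in some round a population polynomial exceeds $2/r$ at a unit vector of $U^\perp$. Then the selected polynomial and pseudo-expectation satisfy $\widetilde{\mathrm E}F\ge1/r$. Let $w$ be the selected location. By (F1), $F(u)=\langle\Gamma(w)^{\mathsf T}u,Mu^{\otimes(j-1)}\rangle$ for a matrix $M$ with $\|M\|\le C_0$. Cauchy–Schwarz gives
$$\operatorname{tr}\{\Gamma(w)^{\mathsf T}\Xi\,\Gamma(w)\}\ge(C_0r)^{-2}.$$
Eigenvalues of $\Xi$ below $r^{-3}$ contribute at most $Dr^{-3}$ to this trace. The other eigenvalues are at most one, and their eigenvectors are orthogonal to $U$. Thus $\Phi$ increases by at least $(C_0r)^{-2}-Dr^{-3}$, which exceeds $r^{-3}$ for large $r$.

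For $r>D$ this cannot happen in all $J=r^4\#\mathcal W_r$ rounds. So the hypothesis of Lemma 4 holds in some round. Since the subspaces increase, (7.9) holds for $U_J$.

*The population kernel is exhaustive.* Write $\Gamma=\Gamma(w_0)$ and $\mathcal C=\mathcal C_{w_0}$. Differentiating (2.1) gives
$$b_w(a,s):=\mathrm E_w\{e^{\mathrm i(sY+a\cdot Z)}(Z-\mathrm ia)\}=-\mathrm ie^{-|a|^2/2}\,\Gamma(w)\nabla G_w(\Gamma(w)^{\mathsf T}a,s). \tag{7.10}$$
Let $B_0$ be the analogue of $\widehat B$ built from $b_{w_0}$. Its columns lie in $\Gamma\mathcal C$, whatever $U_J$ is.

By (7.9), $|P_{U_J}\Gamma v|\ge|v|/2$ for $v\in\mathcal C$. So the image of the unit ball of $U_J$ under $P_{\mathcal C}\Gamma^{\mathsf T}$ contains the ball of radius $1/2$ in $\mathcal C$. For large $r$, each point $(\xi_l,s_l)$ of (F3) is therefore within $1/r$ of $(P_{\mathcal C}\Gamma^{\mathsf T}a,s)$ for some $(a,s)\in\mathcal A_r(U_J)$. By (F1), after increasing $r_0$, the range of $B_0$ is $\Gamma\mathcal C$ and its nonzero singular values are at least a constant $c>0$.

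*The sample kernel is close.* Apply Lemma 1 with $N=N_2$, for which $\eta\le C\rho$. Condition as in Lemma 3. Then
$$\mathrm E|\widehat b-\mathrm E\widehat b|^2\le Cp/N_2\le C\rho^2 .$$
In any real unit direction $v$, replacing $\widehat Z_i$ by $Z_i$ changes the mean of a summand by at most
$$\mathrm E|v\cdot(\widehat Z_i-Z_i)|+\mathrm E\big\{|a\cdot(\widehat Z_i-Z_i)|\,(|v\cdot Z_i|+1)\big\}\le C\rho.$$
By (7.10), (F2) and (C2), also $|b_{W_i}-b_{w_0}|\le C\rho$. The number of columns is bounded, so $\|\widehat B-B_0\|=O_P(\rho)$.

By Weyl's inequality, $\widehat M(w_0)$ has $d(w_0)$ eigenvalues bounded away from zero, and the rest are $O_P(\rho^2)$. Since $\rho\to0$, this proves the claim about $\widehat d$. The bound on the remaining eigenvalues does not use (7.9), which proves Remark 1. By Wedin's perturbation theorem, the leading eigenspace is within $O_P(\rho)$ of $\Gamma\mathcal C$. Finally, $\|\widehat\Sigma^{-1/2}-\Sigma_{w_0}^{-1/2}\|=O_P(\rho)$ and $\Sigma_{w_0}$ is well conditioned, so the same bound holds for $\widehat{\mathcal S}(w_0)$. $\square$

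**Proof of Theorem 2.** *Construction.* Let $Q$ be a trap of order $\kappa-1$ that hides $w_0$, and put $R=Q^{1/2}$ and $R'=(I-Q)^{1/2}$. Take $m=0$ and $\Sigma=I$, and split $X=(X',X'')\in\mathbb R^D\times\mathbb R^{p-D}$. Let $O$ be uniformly distributed on the $(p-D)\times D$ matrices with orthonormal columns. Define
$$\Gamma_O(w)=\begin{pmatrix}R(w)\\ OR'(w)\end{pmatrix}.$$
This matrix has orthonormal columns and a Hölder constant not depending on $p$ or $O$. Let $\mathbb P_O$ be the corresponding law.

Given $W=w$, the triple $(X',O^{\mathsf T}X'',Y)$ is distributed as $(T_1,T_2,Y)$ in Proposition 1. So the law of $V=(Y,X',W)$ does not depend on $O$. Under $\mathbb P_0$, let $V$ have this law and let $X''$ be an independent standard normal vector.

The link $\Pi^\circ_w$ of $\mathbb P_0$ is the law of $(T_1,Y)$. We have $\int f\,d\Pi^\circ_w=\int f_w\,d\Pi_w$, where $f_w(t,y)=\mathrm Ef(R(w)t+R'(w)T',y)$. For $f$ as in (C3),
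$$|f_w|+|\nabla_{t,y} f_w|\le C(1+|t|),\qquad|f_w-f_{w'}|\le C(1+|t|)^2|w-w'|^\gamma.$$
Hence $\Pi^\circ$ satisfies (C3) with a larger constant. Its transform is $G_w(R(w)a,s)$. By stationarity, the real and imaginary parts of the gradient of this transform lie in $\mathcal C_w\cap\ker R'(w)$. At $w_0$ this is a proper subspace of $\mathcal C_{w_0}$.

*A moment bound.* We claim that, for $1\le l\le cp$, the signed measure $\Delta_l=\mathrm E_O(\mathbb P_O-\mathbb P_0)^{\otimes l}$ has a density with respect to $\mathbb P_0^{\otimes l}$ satisfying
$$\|d\Delta_l/d\mathbb P_0^{\otimes l}\|_{L^2}^2\le(Cl/p)^{\kappa l/2}. \tag{7.11}$$

The law $\mathbb P_O$ may be singular with respect to $\mathbb P_0$. So we first replace $X''$ by $\tau X''+(1-\tau^2)^{1/2}g$, where $0<\tau<1$ and $g$ is independent and standard normal. This leaves $\mathbb P_0$ unchanged.

Let $h_j$ list the $D_j=\binom{j+D-1}{j}$ orthonormal Hermite polynomials of degree $j$ on $\mathbb R^D$. By Mehler's formula, the smoothed $\mathbb P_O$ has $\mathbb P_0$-density
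$$\Lambda_O=1+\sum_{j\ge\kappa}\tau^j\,c_j(V)\cdot h_j(O^{\mathsf T}X''),\qquad c_j(V)=\mathrm E\{h_j(T_2)\mid V\}.$$
The terms $1\le j<\kappa$ vanish by Proposition 1. Also $\mathrm E|c_j|^2\le D_j$ by Jensen's inequality.

Let $O'$ be an independent copy of $O$, and put $\theta=\|O^{\mathsf T}O'\|$. Hermite polynomials of different degrees are orthogonal. The cross-moment matrix of $h_j(O^{\mathsf T}X'')$ and $h_j(O'^{\mathsf T}X'')$ is the $j$th symmetric tensor power of $O^{\mathsf T}O'$. Since $D_{\kappa+j}\le D_\kappa D_j$,
$$|\mathrm E_{\mathbb P_0}(\Lambda_O-1)(\Lambda_{O'}-1)|\le\sum_{j\ge\kappa}D_j\theta^j\le D_\kappa\,\theta^\kappa(1-\theta)^{-D}.$$
For the smoothed laws, the left side of (7.11) is the expected $l$th power of this inner product. It is therefore at most
$$D_\kappa^l\,\{\mathrm E\theta^{2\kappa l}\}^{1/2}\{\mathrm E(1-\theta)^{-2Dl}\}^{1/2}.$$

Each entry of $O^{\mathsf T}O'$ is distributed as a coordinate of a uniform unit vector. Hence $\mathrm E\theta^{2\kappa l}\le(Cl/p)^{\kappa l}$. For the other factor, note that
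$$2(1-\theta)\ge\det(I-O^{\mathsf T}O'O'^{\mathsf T}O).$$
This determinant has Wilks' distribution. It is a product of independent $\mathrm{Beta}\{(p-2D-i+1)/2,\,D/2\}$ variables, $i=1,\dots,D$ (Anderson, 2003, Section 8.4). For an integer $0\le t\le\alpha-\beta$, the moment of order $-t$ of $\mathrm{Beta}(\alpha,\beta)$ is
$$\prod_{i=1}^t\frac{\alpha+\beta-i}{\alpha-i}\le2^t.$$
So $\mathrm E(1-\theta)^{-2Dl}\le C^l$ for $l\le cp$.

This proves (7.11) for the smoothed laws, uniformly in $\tau$. Letting $\tau\to1$ gives
$$\Big|\int f\,d\Delta_l\Big|\le(Cl/p)^{\kappa l/4}\|f\|_{L^2(\mathbb P_0^{\otimes l})}$$
for bounded continuous $f$. Such functions are dense in $L^2(|\Delta_l|+\mathbb P_0^{\otimes l})$, and (7.11) follows.

*Part (i).* Take the Hoeffding decomposition $f-\mathrm E_{\mathbb P_0}f=\sum_{1\le|S|\le\ell}f_S$ under $\mathbb P_0$. Expand each factor $\mathbb P_O$ as $\mathbb P_0+(\mathbb P_O-\mathbb P_0)$. Since $f_S$ is degenerate, $\mathrm E_O\mathrm E_{\mathbb P_O}f_S=\int f_S\,d\Delta_{|S|}$. By Cauchy–Schwarz and (7.11), the squared difference of the means is at most $\operatorname{var}_{\mathbb P_0}f$ times
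$$\sum_{l=1}^{\ell}\binom nl(Cl/p)^{\kappa l/2}\le\sum_{l=1}^\ell\big(Cn\,\ell^{\kappa/2-1}p^{-\kappa/2}\big)^l=o(1).$$

*Part (ii).* Let $l$ be the largest even integer below $c'pn^{-2/\kappa}$, with $c'$ small. Then $l\to\infty$. For a query $f$, let $\mu_0$ and $\mu_O$ be its means. Put $\delta=\mu_O-\mu_0$, $v_0=\mu_0(1-\mu_0)$ and $v_O=\mu_O(1-\mu_O)$. By (7.11),
$$\mathrm E_O\delta^l=\int(f-\mu_0)^{\otimes l}\,d\Delta_l\le v_0^{l/2}(Cl/p)^{\kappa l/4}.$$
By Markov's inequality, $\delta^2\le v_0/(4n)$ except with probability $\{4n(Cl/p)^{\kappa/2}\}^{l/2}\le e^{-l}$. Since $v_0\le v_O+|\delta|$, this implies $|\delta|\le\max\{1/n,(v_O/n)^{1/2}\}$. So $\mu_0$ is then a valid answer.

Run the algorithm with the answers $\mu_0$. Its queries and its output $\widehat{\mathcal S}$ are independent of $O$. If it makes at most $e^{l/2}$ queries, all these answers are valid with probability at least $1-e^{-l/2}$.

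Choose a unit vector $v\in\mathcal C_{w_0}$ with $R'(w_0)v\ne0$. Let $u$ be the unit vector along $(0,OR'(w_0)v)$. It is uniform on a sphere of dimension $p-D-1$, and
$$|P_{\mathcal S(w_0)}u|\ge u\cdot\Gamma_O(w_0)v=|R'(w_0)v|.$$
If $\dim\widehat{\mathcal S}=d(w_0)$, then $|P_{\widehat{\mathcal S}}u|=o_P(1)$ by independence. Otherwise the two projections are at distance one. In both cases the error is at least $|R'(w_0)v|-o_P(1)$. $\square$

**Proof of Theorem 3.** Fix a unit vector $v\in\mathcal C_{w_0}$. In (i) and (iii), take $m=0$ and $\Sigma=I$.

(i) Let $\Gamma$ be constant in $w$ and uniformly distributed, and reveal the $T_i$ along with the data. Let $E$ be the orthogonal complement of $X_1,\dots,X_n$. Then $|P_E\Gamma v|^2\ge1/2-o_P(1)$. Given everything revealed, the law of $\Gamma$ is invariant under rotations of $E$. So the direction $u$ of $P_E\Gamma v$ is conditionally uniform on the sphere of $E$. Since $|P_{\mathcal S(w_0)}u|\ge|P_E\Gamma v|$, the last step of the preceding proof gives error at least $2^{-1/2}-o_P(1)$.

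(ii) Compute $\widehat b$ with $\mathbb R^p$ in place of $U_J$, for a large fixed $r$ and a net of $e^{O(p)}$ points. Given the variables conditioned on before, the summands of $\widehat b$ are independent and have uniformly sub-Gaussian linear marginals. Apply Hoeffding's inequality, with a union bound over this net and a net of directions. Together with the bias bound in the proof of Theorem 1, this gives $\max|\widehat b-b_{w_0}|=O_P(\rho)$.

Take a subspace of least dimension that lies within $\rho^{1/2}$ of every column of $\widehat B$. With probability tending to one, $\Gamma(w_0)\mathcal C_{w_0}$ is a candidate, so the dimension is at most $d(w_0)$. By (F3), the chosen subspace nearly contains a well-conditioned spanning set of $\Gamma(w_0)\mathcal C_{w_0}$. Its distance from that space therefore tends to zero. Multiplying by $\widehat\Sigma^{-1/2}$ gives the estimator.

(iii) Fix a constant $\Gamma_0$. Let $h=(p/n)^{1/(2\gamma+q)}$ and $\vartheta(w)=c'(h^\gamma-|w-w_0|^\gamma)_+$, with $c'$ small. For unit vectors $u$ orthogonal to the columns of $\Gamma_0$, put
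$$\Gamma_u(w)=\Gamma_0+\big[\{\cos\vartheta(w)-1\}\Gamma_0v+\sin\vartheta(w)\,u\big]v^{\mathsf T}.$$
These matrices have orthonormal columns and satisfy (C2). Since $\|\Gamma_u(w)-\Gamma_0\|_F\le\vartheta(w)$, the divergence of the sample under $\Gamma_u$ from the sample under $\Gamma_0$ is at most $nL^2c'^2h^{2\gamma+q}=L^2c'^2p$.

Let $u$ range over a $1/2$-separated set of at least $e^{cp}$ such vectors. Applying the projections to $\Gamma_0v$ shows that the corresponding spaces $\mathcal S(w_0)$ are at mutual distance at least $\frac12\sin(c'\rho)\cos(c'\rho)$. Fano's inequality completes the proof. $\square$
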